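\documentclass[11pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title[Metric-Constrained Clustering Relaxations]{Solving Metric-Constrained Clustering Relaxations in $m^{3/2+o(1)}$ Time at Every Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard linear programming relaxations for graph clustering have $\Theta(n^2)$ variables and $\Theta(n^3)$ triangle inequalities, even when the graph has only $m=O(n)$ edges. We show how to solve them to within a factor $1+\eps$ in $m^{3/2+o(1)}$ time and $m^{1+o(1)}$ memory, for any $\eps\ge n^{-o(1)}$. The result holds for every correlation clustering instance whose signed weights are a sparse nonnegative matrix minus a nonnegative matrix of rank one. This includes LambdaCC at every resolution, unweighted correlation clustering and cluster deletion, and it gives additive error $\eps$ for the modularity relaxation. We prove the same bounds for the Leighton--Rao relaxation of sparsest cut. General multicommodity flow methods take time at least $mn$ for these problems. On sparse graphs our running time is polynomially smaller than the number of variables, and the solution is returned as a set of edge lengths.
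\end{abstract}

\maketitle

\section{Introduction}
Many graph clustering objectives are relaxed by replacing a partition with a metric on the nodes. The resulting linear programs are the basis of approximation algorithms for sparsest cut~\cite{LR} and correlation clustering~\cite{CGW,DEFI,VGW}, and their values certify the quality of clusterings found by heuristics~\cite{AK}. They are also far larger than the graphs that define them. Veldt, Gleich, Wirth and Saunderson~\cite{VGWS} took up the question of how large a graph one can handle, and reached about ten thousand nodes with a projection method. One sweep of that method visits all $\Theta(n^3)$ constraints, and it stores all $\Theta(n^2)$ distances.

It is not clear that much less work can suffice. Every pair of nodes contributes to the objective, and the dual program is a flow problem with a commodity for each pair. The general flow algorithms take time at least $mn$ on a graph with $m$ edges, which is the cost of one search from every node. For correlation clustering there is a further difficulty. The optimum can be tiny compared with the total weight of the pairs, so a uniform sample of pairs says little about it.

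In this paper we show that $m^{1/2+o(1)}$ linear-time passes over a slightly enlarged graph are enough. We obtain $(1+\eps)$-approximate solutions in $m^{3/2+o(1)}$ time and $m^{1+o(1)}$ memory for the LambdaCC relaxation, with arbitrary edge weights, node weights and resolution parameter (Theorem~\ref{thm:cc}), and for the Leighton--Rao relaxation (Theorem~\ref{thm:sc}). The exponent does not depend on $\eps$. The relaxations of modularity and cluster deletion follow as special cases. The output is a shortest-path metric, so it satisfies every triangle inequality exactly. To our knowledge, these are the first bounds below $mn$ for either relaxation in this generality.

The common feature of these programs is that the weights pushing nodes apart have rank one, apart from a sparse correction. We use this to estimate the edge loads of a flow among all pairs from a sample of sources and a sample of sinks. Sampled sources that rarely send flow to the same place are processed together in one pass. This makes the error small relative to the flow that is actually sent, however small that is. To turn the estimate into a solver we need a method with few iterations and an explicit rule for routing each pair. We get one by attaching a low-capacity tree to the graph, after which every path can be replaced by $n^{o(1)}$ shortcuts.

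\section{Background and Related Work}
Three lines of work bear on our results.

\subsection{Solvers for Metric-Constrained Problems}
The solver of~\cite{VGWS} extends triangle-fixing algorithms for metric nearness~\cite{BDST}. It has since been parallelized~\cite{RVG} and combined with constraint generation~\cite{SG}. Other work gains speed by changing the relaxation. Cao, Huang and Su~\cite{CHS} keep only the constraints of triangles with exactly one negative pair, and solve this weaker program for unweighted correlation clustering with $\tilde O(m^{3/2})$ work. Bengali and Veldt~\cite{BV} give faster LambdaCC algorithms that also avoid the full relaxation. For unweighted instances, Cao et al.~\cite{Cao} find in sublinear time a solution of the cluster LP whose cost is within $1+\eps$ of the best clustering. For sparsest cut, Sherman~\cite{She09} finds good cuts using single-commodity flows. None of these fast algorithms approximates the metric relaxation itself to within $1+\eps$.

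\subsection{Multicommodity Flow}
Path-based approximation schemes~\cite{GK} can be implemented in $\tilde O(mn/\eps^2)$ time for maximum multicommodity flow~\cite{Mad}. Schemes that treat $k$ commodities separately take about $mk$ time~\cite{LMPSTT,She17,CGS,Kol}, given fast minimum-cost flows~\cite{CKLPPS}. Kolmogorov~\cite{Kol} tabulates the current bounds. For our problems $k$ is at least $n$, even after grouping pairs by source. Haeupler et al.~\cite{HHLRS} achieve close-to-linear time, with a large constant approximation factor.

The work closest to ours in method is that of Haeupler, Jiang, Long, Saranurak and Wang~\cite{HJLSW}, who obtain $1+\eps$ with $m^{1+o(1)}k$ work and $m^{o(1)}$ depth. We follow their plan, which is to add shortcuts, route on few shortcuts with large congestion, and remove the congestion by multiplicative weights. Their shortcuts come from length-constrained expander decompositions. Ours come from a single tree and do not depend on the lengths. Both use the recursion on large and small clusters from Cohen's hopsets~\cite{Coh00}. Maintaining exponential weights on all short walks by dynamic programming is also standard~\cite{TW,AKR}.

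\subsection{Sampling Pairs of Nodes}
Searching from both sampled sources and sampled sinks was used for centrality estimation by Geisberger, Sanders and Schultes~\cite{GSS}. The identity in Lemma~\ref{lem:two} is an instance of Hoeffding's decomposition~\cite{Hoe}, and the same inclusion--exclusion appears in multi-index Monte Carlo~\cite{HNT}. Searching from random sets of many densities is related to Cohen's size estimation~\cite{Coh97}. Our main technical contribution, Lemma~\ref{lem:rel}, combines these ideas to obtain relative error.

\section{Metric-Constrained LPs and Main Results}
Throughout, input weights are nonnegative integers of size $n^{O(1)}$, and $1/\eps$ is an integer between $10$ and $n^{O(1)}$. We count operations on real numbers, including exponentials, at unit cost. All algorithms succeed with high probability, meaning $1-n^{-C}$ for any desired constant $C$. Put
\[
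\Lambda=\exp\sqrt{\log n\cdot\log(\eps^{-1}\log n)} .
\]
We call an algorithm \emph{fast} if it uses $m^{3/2}\Lambda^{O(1)}$ time and $m^{1+o(1)}\Lambda^{O(1)}$ memory. Note that $\Lambda=n^{o(1)}$ when $\eps\ge n^{-o(1)}$. For lengths $x\ge0$ on the edges of an undirected graph, $d_x$ is the shortest-path distance. Sums over $s,t$ run over ordered pairs of nodes, and $(a)_+=\max\{a,0\}$.

\subsection{Correlation Clustering}
The relaxation of correlation clustering is
\begin{equation}\label{eq:cc}
\begin{array}{lll}
\text{minimize}&\sum_{i<j}w^+_{ij}X_{ij}+w^-_{ij}(1-X_{ij})\\
\text{subject to}&X_{ij}\le X_{ik}+X_{jk}&\text{for all }i,j,k\\
&0\le X_{ij}\le1&\text{for all }i,j.
\end{array}
\end{equation}
An instance of LambdaCC~\cite{VGW} consists of a symmetric matrix $A\ge0$, node weights $w\ge0$ and a resolution $\lambda>0$, which we take to be a ratio of integers of size $n^{O(1)}$. The weights in~\eqref{eq:cc} are
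\[
w^+_{ij}=(A_{ij}-\lambda w_iw_j)_+,\qquad w^-_{ij}=(\lambda w_iw_j-A_{ij})_+ .
\]
Here $m$ denotes $n$ plus the number of pairs with $A_{ij}>0$. An adjacency matrix with $w=\mathbf 1$ and $\lambda=1/2$ gives unweighted correlation clustering. The Jaccard instances of~\cite{VGWS} also have this form after rounding, with $A$ supported on the pairs that share a neighbor.

\begin{theorem}\label{thm:cc}
There is a fast algorithm that, given any instance of LambdaCC, returns lengths $x$ on the pairs with $w^+_{ij}>0$ and a number $C$ with the following property. The matrix $X=\min\{1,d_x\}$ is feasible for~\eqref{eq:cc} with objective value at most $C$, and $C$ is at most $1+\eps$ times the optimum.
\end{theorem}

Any row of $X$ can be recovered by one run of Dijkstra's algorithm.

\subsection{Sparsest Cut}
Let $G=(V,E)$ be connected, with $m$ edges and capacities $c>0$. Let $\pi$ be a probability vector proportional to given node weights, at least two of them positive. The Leighton--Rao relaxation is
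\begin{equation}\label{eq:sc}
\begin{array}{lll}
\text{minimize}&\sum_{ij\in E}c_{ij}X_{ij}\\
\text{subject to}&\sum_{s,t}\pi_s\pi_tX_{st}=1\\
&X_{ij}\le X_{ik}+X_{jk},\quad X_{ij}\ge0&\text{for all }i,j,k,
\end{array}
\end{equation}
where $X$ is symmetric with zero diagonal. Define $F(x)=\sum_{s,t}\pi_s\pi_td_x(s,t)$. The matrix $d_x/F(x)$ is feasible with value at most $c^Tx/F(x)$. Conversely, if $x$ is the restriction of a feasible $X$ to $E$, then $d_x\ge X$. The optimum is therefore $1/\mu^*$, where $\mu^*=\max_xF(x)/c^Tx$.

\begin{theorem}\label{thm:sc}
There is a fast algorithm that returns lengths $x\neq0$ and a number $\mu$ with $F(x)/c^Tx\ge\mu\ge\mu^*/(1+\eps)$.
\end{theorem}

\subsection{Modularity and Cluster Deletion}
Let $A$ be the adjacency matrix of a graph with edge set $E$ and degrees $w_i$. The modularity relaxation~\cite{AK} maximizes $\frac1{2|E|}\sum_{s,t}(A_{st}-\lambda w_sw_t)(1-X_{st})$ under the constraints of~\eqref{eq:cc}. The usual resolution is $\lambda=1/(2|E|)$. The cluster deletion relaxation minimizes $\sum_{ij\in E}X_{ij}$ under the same constraints, with $X_{ij}=1$ for every non-edge.

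\begin{corollary}
There are fast algorithms that solve the modularity relaxation at any resolution with additive error $\eps$, and the cluster deletion relaxation within a factor $1+\eps$.
\end{corollary}
\begin{proof}
The modularity objective is a constant minus $1/|E|$ times the objective of~\eqref{eq:cc}, whose optimum is at most $|E|$. For cluster deletion, give edges $w^+_{ij}=1$ and non-edges $w^-_{ij}=2|E|/\eps$. This is an instance of LambdaCC with unit node weights. Its optimum is at most the cluster deletion optimum, which is at most $|E|$. So the solution $X$ of Theorem~\ref{thm:cc} has $X_{ij}\ge1-\eps$ on every non-edge. Return $\min\{1,X/(1-\eps)\}$ and rescale $\eps$.
\end{proof}

\section{Shortcuts from a Single Tree}\label{sec:tree}
Let $G=(V,E)$ be a connected graph with $n$ nodes, at most $m$ edges and capacities $c$. We call a set of numbers \emph{tame} if they can be written over a common denominator, with the denominator and all numerators of size $n^{O(1)}$. We use two known results.

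\begin{fact}[\cite{RST,Peng}]\label{fact:tree}
For tame capacities, one can compute in $m^{1+o(1)}$ time, with high probability, a rooted tree $T$ of height $O(\log n)$ with leaf set $V$ and the following property. Give each tree edge $e$ the capacity $\delta_e$ of the cut that it defines in $G$. Then every multicommodity demand on $V$ that can be routed in $T$ can be routed in $G$ with congestion $\alpha=\log^{O(1)}n$.
\end{fact}

\begin{fact}[\cite{CKLPPS,vdB,Gol}]\label{fact:flow}
For a minimum-cost flow problem with $N$ arcs and tame data, optimal flows and optimal node potentials can be found deterministically in $N^{3/2}\log^{O(1)}n$ time and $N^{1+o(1)}\log^{O(1)}n$ memory.
\end{fact}

In Fact~\ref{fact:flow} the flow takes almost-linear time~\cite{vdB}. The potentials are distances in the residual graph, for which Goldberg's algorithm~\cite{Gol} suffices.

We may assume that every internal node of $T$ has at least two children. Let $B=\lceil\alpha/\eps\rceil$ and let $G^+$ be the union of $G$ and $T$, with edge set $E^+$. Its capacities are $u_e=c_e$ on $E$ and $u_e=\delta_e/B$ on $T$. We write $d^+_\ell$ for distances in $G^+$ and $T[s,t]$ for the tree path from $s$ to $t$. Adding the tree hardly changes the cost of a metric.

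\begin{lemma}\label{lem:lift}
Every $x\ge0$ on $E$ extends to $x^+\ge0$ on $E^+$ such that $u^Tx^+\le(1+\eps)c^Tx$ and $d^+_{x^+}=d_x$ on $V\times V$.
\end{lemma}
\begin{proof}
Choose tree lengths $\ell\ge0$ minimizing $\sum_e\delta_e\ell_e$ subject to $\ell(T[s,t])\ge d_x(s,t)$ for all $s,t$. By LP duality the minimum equals $\sum_{s,t} b_{st}d_x(s,t)$ for some demand $b$ that can be routed in $T$. Routing $b$ in $G$ shows that this is at most $\alpha c^Tx$. Let $x^+=(x,\ell)$. A path of $G^+$ between leaves consists of edges of $G$ and tree paths between leaves, so no distance decreases.
\end{proof}

\subsection{Regions and Links}
Set $k=\lceil\sqrt{\log n/\log B}\,\rceil$, $Q=\lceil n^{1/k}\rceil$ and $h=2B^k$. For a tree node $z$, let $V_z$ be the set of leaves below it. For $0\le i\le k$, the maximal sets $V_z$ of size at most $Q^i$ form a partition $\mathcal P_i$ of $V$. These partitions are nested, $\mathcal P_0$ consists of singletons, and $\mathcal P_k=\{V\}$.

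An internal node $z$ has \emph{level} $i$ if $Q^{i-1}<|V_z|\le Q^i$. Let $\bar z$ be its ancestor, possibly $z$ itself, with $V_{\bar z}\in\mathcal P_i$. The \emph{region} with root $z$ consists of the subtree of $T$ at $\bar z$ and the edges of $G$ inside $V_{\bar z}$. It has one \emph{link} joining $z$ to each leaf in $V_{\bar z}$. In addition, each edge of $G$ is a region by itself, rooted at one end, with one link joining its ends.

A part of $\mathcal P_i$ lies above fewer than $Q$ nodes of level $i$ at each depth, since these have disjoint leaf sets. So every edge of $G^+$ lies in at most $\kappa=O(kQ\log n)$ regions, and there are at most $M=\kappa n+m$ links. The numbers $B$, $Q$, $h$ and $\kappa$ are all $\Lambda^{O(1)}$.

Given $\ell\ge0$ on $E^+$, the length of a link is the distance between its ends inside its region. A \emph{walk} is a sequence of at most $h$ consecutive links, each traversed in either direction. Let $d^h_\ell(s,t)$ be the least length of a walk from $s$ to $t$. Define lengths on $G$ by
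\[
\ell^\sharp_{ij}=\ell_{ij}+\ell(T[i,j])/B\qquad(ij\in E).
\]

\begin{lemma}\label{lem:short}
We have $c^T\ell^\sharp=u^T\ell$, and $d^h_\ell(s,t)\le d_{\ell^\sharp}(s,t)$ for all $s,t\in V$.
\end{lemma}
\begin{proof}
The edges $ij$ with $e\in T[i,j]$ have total capacity $\delta_e$, which gives the equality. We show by induction on $i$ that a path $P$ of $G$ inside one part of $\mathcal P_i$ can be replaced by at most $2B^i-1$ links of total length at most $\ell^\sharp(P)$. This is trivial for $i=0$. For $i\ge1$, call an edge of $P$ crossing if its ends are in different parts of $\mathcal P_{i-1}$.

Suppose there are fewer than $B$ crossing edges. Keep each as a link and apply the hypothesis to the subpaths between them. This uses at most $B(2B^{i-1}-1)+B-1=2B^i-1$ links.

Otherwise, choose the crossing edge whose tree path is shortest, and replace it by that tree path. The result has length at most $\ell^\sharp(P)$, since the smallest of at least $B$ nonnegative numbers is at most $1/B$ times their sum. The top node $z$ of the tree path has level $i$, and the new route passes through $z$ and stays in the region rooted at $z$. Hence two links suffice.
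\end{proof}

\section{Estimating Loads Without Visiting All Pairs}\label{sec:est}
Our algorithm routes all pairs by a common rule. Each link $a$ has a weight $\omega_a\ge0$. The weight of a walk is a common scalar times the product of the weights of its links. Let $Z_{st}$ be the total weight of the walks from $s$ to $t$. The pair $(s,t)$ chooses each such walk with probability equal to its weight divided by $1+Z_{st}$, and otherwise stays idle. It is active with probability $\psi_{st}=Z_{st}/(1+Z_{st})$.

Let $Z^a_{st}$ be the sum defining $Z_{st}$, with each walk counted once per traversal of $a$. Add an index $a=0$ with $Z^0=Z$. For a symmetric demand matrix $D\ge0$, define the vectors
\[
K_{st}=\frac{D_{st}}{1+Z_{st}}\,(Z^a_{st})_a,\qquad L=\sum_{s,t}K_{st}.
\]
Then $L_a$ is the expected load of link $a$, and $\Psi=L_0$ is the total flow sent. Note that $K_{st}=K_{ts}$, that each entry of $K_{st}$ is at most $hD_{st}$, and that $\|K_{st}\|_1\le2hD_{st}\psi_{st}$. Our goal is to estimate $L$.

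\subsection{Passes}
For vectors $\xi,\xi'\in\R^V$ we can compute $Z\xi$ and all the numbers $\xi^TZ^a\xi'$ in $O(h^2M)$ time. Indeed, let $\Omega$ be the weighted adjacency matrix of the links, and extend $\xi,\xi'$ by zero to the internal tree nodes. Up to the common scalar, $Z=\sum_{j\le h}\Omega^j$ on $V\times V$, and for a link $a$ with ends $v,v'$,
\[
\xi^TZ^a\xi'=\omega_a\sum_{j+j'\le h-1}\Big[(\Omega^j\xi)_v(\Omega^{j'}\xi')_{v'}+(\Omega^j\xi)_{v'}(\Omega^{j'}\xi')_{v}\Big].
\]
We call this computation a \emph{pass}. In our applications an entry of $D$ takes constant time. So a weighted row sum $\sum_t\xi_tK_{st}$ costs two passes, the first to find the numbers $Z_{st}$.

\subsection{Two-Sided Sampling}
Let $q_{st}\in(0,1]$, not necessarily symmetric, and let $U_s,U'_s$ be independent and uniform in $[0,1]$. Define
\begin{equation}\label{eq:Y}
I_{st}=\frac{\mathbf 1[U_s\le q_{st}]}{q_{st}},\qquad
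J_{st}=\frac{\mathbf 1[U'_t\le q_{ts}]}{q_{ts}},\qquad
Y=\sum_{s,t}K_{st}I_{st}(1-J_{st})+\sum_{s,t}K_{st}J_{st}.
\end{equation}

\begin{lemma}\label{lem:two}
For each index $a$, $\ \E(Y_a-L_a)^2=\sum_{s,t}(K_{st})_a^2\,(1/q_{st}-1)(1/q_{ts}-1)$.
\end{lemma}
\begin{proof}
We have $L-Y=\sum_{s,t}K_{st}(1-I_{st})(1-J_{st})$. The factor $1-I_{st}$ depends only on $U_s$ and has mean zero and variance $1/q_{st}-1$. The analogous statement holds for $1-J_{st}$ and $U'_t$. Two distinct pairs differ in their source or their sink, so their terms are uncorrelated.
\end{proof}

This gives a one-sided estimate with additive error, which we use for sparsest cut.

\begin{lemma}\label{lem:add}
Suppose $D_{st}\le\Gamma\sigma_s\sigma_t$ for a known probability vector $\sigma$. For $0<\gamma<1$, using $\sqrt M(h\gamma^{-1}\log n)^{O(1)}$ passes we can find $\hat L\ge L$ with $\|\hat L-L\|_1\le\gamma\Gamma$.
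\end{lemma}
\begin{proof}
Ignore nodes with $\sigma_s=0$. Let $\gamma'=\gamma/(12h)$, $r=\lceil\sqrt{M+1}/\gamma'\rceil$ and $q_{st}=\min\{1,r\sigma_s\}$. By the symmetry of $K$, the vector $Y$ is a sum of $O(r+\log n)$ weighted row sums with high probability. Lemma~\ref{lem:two} gives $\E(Y_a-L_a)^2\le h\Gamma L_a/r^2$. Let $\bar Y$ be the coordinatewise median of $O(\log n)$ independent copies. By Chebyshev's inequality, with high probability every index satisfies
\[
|\bar Y_a-L_a|\le2\sqrt{h\Gamma L_a}/r\le\gamma'L_a+b,\qquad\text{where }b=h\Gamma/(\gamma'r^2).
\]
Put $\hat L_a=(\bar Y_a+b)/(1-\gamma')$, so that $0\le\hat L_a-L_a\le4\gamma'L_a+4b$. Since $\|L\|_1\le2h\Gamma$, these errors sum to at most $12\gamma'h\Gamma$.
\end{proof}

\subsection{Relative Error by Merging Sources}
In correlation clustering, $\Psi$ may be a tiny fraction of the total demand, and then we need many more than $\sqrt M$ sources. We evaluate them in groups. If a sink receives flow from few sources, then it rarely receives flow from two members of a random group, and for this sink the group can be treated as one source. Each sink therefore determines how densely its sources can be sampled. It turns out that these densities are always high enough.

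\begin{lemma}\label{lem:rel}
Suppose $D_{st}=\phi_{st}w_sw_t$, where the positive entries of $w$ have ratios $n^{O(1)}$. Suppose that $\phi_{st}=\phi_{ts}\in[0,1]$, and that $\phi_{st}=1$ outside a given symmetric list of at most $2m$ \emph{exceptional} pairs. For $n^{-O(1)}\le\gamma<1$, using $\sqrt M(h\gamma^{-1}\log n)^{O(1)}$ passes we can find $\hat L\ge0$ with $\|\hat L-L\|_1\le\gamma\Psi$.
\end{lemma}
\begin{proof}
Let $\gamma'=\gamma/(336h)$ and $r=\lceil\sqrt{M+1}/\gamma'^2\rceil$. At most $2\sqrt M$ nodes $t$ occur in more than $\gamma'r$ exceptional pairs $(s,t)$. We sum all $K_{st}$ involving these nodes exactly, using their rows and symmetry. We also discard nodes of weight zero. From now on $s,t$ range over the remaining nodes, and $L'$ is the part of $L$ that they contribute. Put
\[
R_t=\sum_{s:\ (s,t)\text{ not exceptional}}w_s\psi_{st},\qquad\text{so that}\qquad\sum_tw_tR_t\le\Psi .
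\]

\emph{Merging.} For a set $S$ of sources let
\[
\theta_t(S)=\frac{\prod_{s\in S}\phi_{st}}{1+\sum_{s\in S}Z_{st}}\in[0,1].
\]
One pass and a scan of the exceptional pairs give $\theta_t(S)$ for all $t$. The function $\theta_t$ is decreasing in $S$, and $K_{st}=w_sw_t\theta_t(\{s\})(Z^a_{st})_a$. For $s\in S$ we have
\begin{equation}\label{eq:theta}
\theta_t(\{s\})\,\theta_t(S\setminus\{s\})\le\theta_t(S)\le\theta_t(\{s\}).
\end{equation}
By induction, $1-\theta_t(S)\le\sum_{s\in S}(1-\theta_t(\{s\}))$. A term of this sum equals $\psi_{st}$ if $(s,t)$ is not exceptional, and is at most $1$ otherwise.

\emph{Choosing densities.} Let $S_\rho$ contain each $s$ independently with probability $\min\{1/r,\rho w_s\}$. The last bound gives
\[
\chi_t(\rho):=\E[1-\theta_t(S_\rho)]\le\gamma'+\rho R_t .
\]
Let $\rho$ range over the values $2^i\gamma'/\sum_sw_s$ for $i\ge0$, up to the first one with $r\rho\min_sw_s\ge1$. There are $O(\log n)$ of them. For each, estimate all $\chi_t(\rho)$ to within $\gamma'$ from $O(\gamma'^{-2}\log n)$ samples of $S_\rho$. Let $\rho_t$ be the largest value whose estimate is at most $3\gamma'$. The smallest value qualifies, and $\chi_t(\rho_t)\le4\gamma'$. We condition on these choices and set $q_{st}=\min\{1,r\rho_tw_s\}$. If $\rho_t$ is the last value, then $q_{st}=1$. If not, then $\chi_t(2\rho_t)>2\gamma'$, so $2\rho_tR_t>\gamma'$. In both cases
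\[
\frac1{q_{st}}-1\le\frac{2R_t}{r\gamma'w_s}.
\]

\emph{Sampling error.} Define $Y$ by~\eqref{eq:Y}. Since $\|K_{st}\|_2\le2hw_sw_t$, Lemma~\ref{lem:two} gives
\[
\E\|Y-L'\|_2^2\le\frac{16h^2}{(r\gamma')^2}\sum_{s,t}w_sR_s\,w_tR_t\le\Big(\frac{4h\Psi}{r\gamma'}\Big)^2 .
\]
By Cauchy--Schwarz, $\E\|Y-L'\|_1\le4h\gamma'\Psi$.

\emph{Evaluating the sample.} Give every source an independent uniform color in $\{1,\dots,r\}$. Let $S_{\rho,j}$ be the set of sources of color $j$ with $U_s\le r\rho w_s$. It has the same distribution as $S_\rho$. If $I_{st}\ne0$ and $s$ has color $j$, then $s\in S_{\rho_t,j}$. In the first sum of~\eqref{eq:Y} we replace $K_{st}$ by
\[
\tilde K_{st}=w_sw_t\,\theta_t(S_{\rho_t,j})\,(Z^a_{st})_a .
\]
Fix $\rho$, $\rho'$ and $j$, and consider the terms with $\rho_t=\rho$, $\rho_s=\rho'$ and $s\in S_{\rho,j}$. Among them, $I_{st}$ depends only on $s$, while $J_{st}$ and $\theta_t(S_{\rho,j})$ depend only on $t$. Their sum has the form $(\xi^TZ^a\xi')_a$. So the modified sum costs $O(r\log^2n)$ passes.

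To bound the change, condition on $U_s$, the color of $s$ and all of $U'$. The other members of $S_{\rho_t,j}$ are unaffected by this. By~\eqref{eq:theta} and monotonicity, the conditional expectation of $\|K_{st}-\tilde K_{st}\|_1$ is at most $\chi_t(\rho_t)\|K_{st}\|_1\le4\gamma'\|K_{st}\|_1$. Also $\E[I_{st}|1-J_{st}|]\le2$ and $\sum_{s,t}\|K_{st}\|_1\le2h\Psi$. So the expected change has $\ell_1$ norm at most $16h\gamma'\Psi$.

After exchanging the names $s$ and $t$, the second sum of~\eqref{eq:Y} is $\sum_{s,t}K_{st}I_{st}$ with $U'$ in place of $U$. We evaluate it in the same way, with expected error at most $8h\gamma'\Psi$.

The total expected error is at most $28h\gamma'\Psi$, so the error is at most $112h\gamma'\Psi=\gamma\Psi/3$ with probability at least $3/4$. Take $O(\log n)$ independent copies. With high probability more than half have error at most $\gamma\Psi/3$. Select the copy around which the smallest $\ell_1$ ball contains more than half of the copies. That ball has radius at most $2\gamma\Psi/3$ and contains an accurate copy, so the selected copy has error at most $\gamma\Psi$. Finally add the part computed exactly, and replace negative entries by zero.
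\end{proof}

\section{Routing on Short Walks}\label{sec:inner}
We say that $D$ has an \emph{estimator with floor $\Gamma$} if, for any link weights and any $\gamma\ge n^{-O(1)}$, we can find $\hat L\ge0$ with $\|\hat L-L\|_1\le\gamma(\Psi+\Gamma)$ in $\sqrt M(h\gamma^{-1}\log n)^{O(1)}$ passes. It is \emph{one-sided} if $\hat L\ge L$. Lemmas~\ref{lem:add} and~\ref{lem:rel} provide such estimators.

Suppose that each unit of flow earns $1$ and pays for its length under $x$. The next lemma finds a flow that may exceed the capacities by a factor $\kappa$. It also finds extra lengths $y$ which certify that no flow within the capacities, routed on walks, earns much more.

\begin{lemma}\label{lem:inner}
Let $D$ have an estimator with floor $\Gamma$, where $\Gamma$, $1/\Gamma$ and the entries of $D$ are at most $n^{O(1)}$. Let $x\ge0$ be tame lengths on $E^+$, and let $\Lambda^{-O(1)}\le\eta\le1/10$. A fast algorithm finds vectors $0\le g\le\kappa u$ and $y\ge0$ and a number $\nu$ with these properties.
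\begin{enumerate}
\item[(a)] There is a symmetric $0\le f\le D$ with $\sum_{s,t}f_{st}\ge\nu$ and $\sum_{s,t}f_{st}d^+_\ell(s,t)\le g^T\ell$ for all $\ell\ge0$.
\item[(b)] $\displaystyle\nu-g^Tx\ \ge\ u^Ty+\sum_{s,t}D_{st}\big(1-2\eta-d^h_{x+y}(s,t)\big)_+-\eta\Gamma$.
\item[(c)] If the estimator is one-sided, any row of $f$ can be computed in $m\Lambda^{O(1)}$ time.
\end{enumerate}
\end{lemma}
\begin{proof}
At most $(M+1)^h$ walks start at any node. Choose $\omega_0\le1/3$ with $\omega_0(M+1)^h\sum_{s,t} D_{st}\le\Gamma/2$ and $\ln(1/\omega_0)=O(h\log n)$. Set
\[
\gamma=\eta/8,\qquad\beta=\eta/(2h^2),\qquad N=\lceil\ln(1/\omega_0)/(\beta\eta)\rceil .
\]
Every walk starts with weight $\omega_0$. In each of $N$ rounds we compute prices $p_a\in[0,1]$ for the links. We then multiply the weight of each walk $W$ by $\exp(\beta(1-\eta-p(W)))$, where $p(W)$ is its total price. This preserves the product form of Section~\ref{sec:est}.

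\emph{One round.} Compute $\hat L$ with $\|\hat L-L\|_1\le\Delta:=\gamma(\Psi+\Gamma)$. We may take $\hat L$ to be tame, by asking for accuracy $\gamma/2$ and rounding up. For each region $R$, with root $z$, solve the following minimum-cost flow problem. For every link $a$ of $R$, the root must send $\hat L_a$ units to the other end $v_a$. It may use the edges of $R$ in either direction, with capacities $u$ and costs $x$. It may also use a bypass arc from $z$ to $v_a$, with capacity $\hat L_a$ and cost $1$. Let $g^R\le u$ be the absolute net flows on the edges, and let $b_a$ be the flow on the bypass. By duality, the optimal cost equals
\[
\sum_{a\text{ in }R}\hat L_a\min\{1,p(v_a)\}-u^Ty^R,\qquad\text{where } y^R_{vv'}=\big(|p(v)-p(v')|-x_{vv'}\big)_+\text{ on the edges of }R,
\]
for potentials $p$ with $p(z)=0$ that maximize this expression. Truncating $p$ to $[0,1]$ does not decrease it, so we do that and set $p_a=p(v_a)$. Let $g=\sum_Rg^R\le\kappa u$ and $y=\sum_Ry^R$. Then $p_a$ is at most the length of link $a$ under $x+y$, and
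\begin{equation}\label{eq:dual}
g^Tx+\sum_ab_a=\sum_a\hat L_ap_a-u^Ty .
\end{equation}
Here and below, sums over $a$ exclude the index $0$. Define $\nu=\hat L_0-\sum_ab_a-2\gamma(\hat L_0+\Gamma)$. Since $|\hat L_0-\Psi|\le\Delta$, we have $\Delta\le2\gamma(\hat L_0+\Gamma)\le3\Delta$.

We check (a) for this round. Let each pair choose its walk. Let each traversal of a link $a$ survive independently with probability
\[
\varsigma_a=(\hat L_a-b_a)/\max\{L_a,\hat L_a\},
\]
where $0/0=0$. Let $f_{st}$ be $D_{st}$ times the probability that $(s,t)$ is active and all its traversals survive. We have $L_a(1-\varsigma_a)\le b_a+|L_a-\hat L_a|$, so a union bound gives
\[
\sum_{s,t}f_{st}\ge\Psi-\sum_aL_a(1-\varsigma_a)\ge\hat L_0-\sum_ab_a-\Delta\ge\nu .
\]
The surviving load on $a$ is at most $L_a\varsigma_a\le\hat L_a-b_a$. The flow on the edges of $R$ decomposes into cycles and paths, and the paths carry exactly $\hat L_a-b_a$ from $z$ to $v_a$. Joining these paths routes $f$ in $G^+$ with load at most $g$, which proves (a). Moreover~\eqref{eq:dual} gives
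\begin{equation}\label{eq:round}
\nu-g^Tx-u^Ty\ \ge\ \Psi-\sum_aL_ap_a-4\Delta\ =\ (1-\eta/2)\Psi-\sum_aL_ap_a-\eta\Gamma/2 .
\end{equation}

\emph{All rounds.} We output the averages $\bar g,\bar y,\bar\nu$ over the rounds. They satisfy (a) with the average of the matrices $f$. For (b), consider the potential $\Pi=\sum_{s,t}D_{st}\ln(1+Z_{st})$, which starts at no more than $\Gamma/2$. We have $|1-\eta-p(W)|\le h$ and $\beta h\le1$. Use $\ln(1+\xi)\le\xi$, and $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$. One round then raises $\Pi$ by at most
\[
\beta\Big((1-\eta)\Psi-\sum_aL_ap_a\Big)+\beta^2h^2\Psi=\beta\Big((1-\eta/2)\Psi-\sum_aL_ap_a\Big).
\]
By~\eqref{eq:round}, the final value of $\Pi$ is at most $\Gamma/2+\beta N(\bar\nu-\bar g^Tx-u^T\bar y+\eta\Gamma/2)$.

The length of a link is a concave function of the edge lengths. So its average price is at most its length under $x+\bar y$. Considering a shortest walk from $s$ to $t$, we find that at the end
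\[
\ln Z_{st}\ge\beta N\big(1-\eta-d^h_{x+\bar y}(s,t)\big)-\ln(1/\omega_0)\ge\beta N\big(1-2\eta-d^h_{x+\bar y}(s,t)\big).
\]
Since $\ln(1+Z_{st})\ge(\ln Z_{st})_+$, this bounds the final value of $\Pi$ from below. Comparing the two bounds and using $\beta N\ge1/\eta$ proves (b).

If $\hat L\ge L$, then $\varsigma_a$ is known. In each round $f_{st}=D_{st}Z'_{st}/(1+Z_{st})$, where $Z'$ is defined by the link weights $\varsigma_a\omega_a$. Storing these weights for all rounds gives (c).

There are $N=\Lambda^{O(1)}$ rounds. Each makes $\sqrt M\Lambda^{O(1)}$ passes and applies Fact~\ref{fact:flow} to networks of total size $m\Lambda^{O(1)}$. The passes are made one at a time and only their running sums are kept. So the algorithm is fast.
\end{proof}

\section{Approximation Guarantees for Clustering Relaxations}
It remains to remove the congestion $\kappa$. We use the following form of the multiplicative weights method, proved in Appendix~\ref{app}. We write $\avg_i$ for the average over its rounds.

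\begin{lemma}\label{lem:outer}
Let $\Gamma,1/\Gamma\le n^{O(1)}$ and $\kappa'\ge1$. There is a procedure with $O(\kappa'^2\eps^{-2}\log n)$ rounds, each taking $O(m)$ time, with the following behavior. In round $i$ it produces tame lengths $x^i\ge0$ on $E^+$ with $u^Tx^i\le2\Gamma$, and then receives any vector $0\le g^i\le\kappa'u$. For every $\ell\ge0$ with $u^T\ell\le\Gamma$,
\[
\avg_i\,(g^i-u)^Tx^i\ \ge\ \avg_i\,(g^i-u)^T\ell-\eps\Gamma .
\]
\end{lemma}

Both proofs below give a factor $1+O(\eps)$, and we rescale $\eps$ at the end. They make $\Lambda^{O(1)}$ calls to Lemma~\ref{lem:inner}, so the algorithms are fast, and all calls succeed with high probability.

\subsection{Correlation Clustering}
\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Let $G$ be the graph of pairs with $w^+_{ij}>0$, with capacities $c=w^+$. Let $D_{st}=w^-_{st}/2$ for $s\ne t$, and $D_{ss}=0$. Define
\[
\cost(x)=c^Tx+\sum_{s,t}D_{st}(1-d_x(s,t))_+ .
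\]
The matrix $\min\{1,d_x\}$ is feasible for~\eqref{eq:cc} with value at most $\cost(x)$. If $x$ is the restriction of a feasible $X$ to $E$, then $d_x\ge X$, so $\cost(x)$ is at most the value of $X$. Thus the optimum is $\OPT=\min_x\cost(x)$.

If no component of $G$ contains a pair with $w^-_{st}>0$, then $x=0$ has cost zero. This can be checked in $O(m)$ time by counting, in each component, the pairs with $A_{st}\ge\lambda w_sw_t>0$. Otherwise, such a pair and a path joining it show that $\OPT$ is at least the smallest positive weight $w_0$ in~\eqref{eq:cc}. We then connect $G$ with fewer than $n$ new edges of capacity $\eps w_0/n$. This raises $\OPT$ by a factor of at most $1+\eps$. Deleting these edges from the output does not raise its cost.

After absorbing $\sqrt{\lambda/2}$ into $w$, Lemma~\ref{lem:rel} applies to $D$. The exceptional pairs are the diagonal and the support of $A$. So $D$ has an estimator with any floor. For each power of two $\Gamma$ between $w_0$ and $4\sum_ec_e$, run Lemma~\ref{lem:outer} with $\kappa'=\kappa$. In round $i$, apply Lemma~\ref{lem:inner} to $x^i$ with $\eta=\eps$ to get $g^i,y^i,\nu^i$. Record
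\[
\hat x^i=\frac{(x^i+y^i)^\sharp}{1-2\eps},\qquad C^i=\frac{\nu^i+(u-g^i)^Tx^i+\eps\Gamma}{1-2\eps}.
\]
We return the pair with the smallest $C^i$ over all runs. By Lemma~\ref{lem:short} and then Lemma~\ref{lem:inner}(b),
\[
(1-2\eps)\cost(\hat x^i)\le u^T(x^i+y^i)+\sum_{s,t}D_{st}\big(1-2\eps-d^h_{x^i+y^i}(s,t)\big)_+\le(1-2\eps)C^i .
\]
So every recorded bound is valid.

Now let $x^*$ be optimal and let $\ell$ be its extension from Lemma~\ref{lem:lift}. Consider a run with $2\,\OPT\le\Gamma\le4\,\OPT$, so that $u^T\ell\le\Gamma$. By Lemma~\ref{lem:inner}(a), in every round
\[
\nu^i+(u-g^i)^T\ell\le(1+\eps)c^Tx^*+\sum_{s,t}f^i_{st}(1-d_{x^*}(s,t))\le(1+\eps)\OPT .
\]
Lemma~\ref{lem:outer} gives $(1-2\eps)\avg_iC^i\le(1+\eps)\OPT+2\eps\Gamma\le(1+9\eps)\OPT$.
\end{proof}

\subsection{Sparsest Cut}
Here distances are unbounded, and the optimum may be determined by a set of nodes with very little weight. We therefore sample distant nodes more often, and we send all unrouted demand through the tree.

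\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $o$ be a centroid of $T$ with respect to $\pi$. For a tree edge $e$, let $V_e$ be the set of leaves that it separates from $o$, so that $\pi(V_e)\le1/2$. Put $\mu_0=\max_e\pi(V_e)/\delta_e$. The indicator of the cut of $V_e$ shows that $\mu^*\ge\mu_0$. The demand $(\pi_s\pi_t)$ has congestion at most $2\mu_0$ in $T$, so $\mu^*\le2\alpha\mu_0$ by Fact~\ref{fact:tree}.

We test the values $\mu=(1+i\eps)\mu_0/2$ for $0\le i\le4B$. A test either fails or finds $x$ with $F(x)>\mu c^Tx$, and it will succeed whenever $\mu^*>(1+4\eps)\mu$. Thus the first test succeeds and the last fails, and the largest successful value satisfies $\mu^*\le(1+4\eps)(1+\eps)\mu$. To describe a test, multiply all capacities by $\mu$. We may then assume that $\mu=1$ and that
\begin{equation}\label{eq:side}
\pi(V_e)\le2\delta_e=2Bu_e\qquad\text{for every tree edge }e.
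\end{equation}

Run Lemma~\ref{lem:outer} with $\Gamma=2$. We claim that for each of its vectors $x$ we can find $0\le g\le\Lambda^{O(1)}u$ and $y\ge0$ such that
\begin{align}
\sum_{s,t}\pi_s\pi_td^+_\ell(s,t)&\le g^T\ell\qquad\text{for all }\ell\ge0,\label{eq:up}\\
g^Tx+u^Ty&\le\sum_{s,t}\pi_s\pi_td^h_{x+y}(s,t)+\eps.\label{eq:low}
\end{align}
Given the claim, the test succeeds if $(g-u)^Tx>\eps$ in some round. In that case~\eqref{eq:low} and Lemma~\ref{lem:short} show that $\hat x=(x+y)^\sharp$ has $F(\hat x)>c^T\hat x$. Suppose now that $c^Tx^*=1$ and $F(x^*)>1+4\eps$, and let $\ell$ be the extension of $x^*$ from Lemma~\ref{lem:lift}. By~\eqref{eq:up}, $(g-u)^T\ell>3\eps$ in every round. By Lemma~\ref{lem:outer} the test succeeds.

To prove the claim, let $\tau_s=x(T[s,o])$. From~\eqref{eq:side} and $u^Tx\le4$ we get $\sum_s\pi_s\tau_s\le8B$. Let $\sigma$ be the probability vector proportional to $\pi_s(1+\tau_s)$, so that $\pi_s\le9B\sigma_s/(1+\tau_s)$. For $j\ge1$, let $D^j_{st}=\pi_s\pi_t$ if $2^{j-1}\le1+\tau_s+\tau_t<2^j$, and $D^j_{st}=0$ otherwise. Only indices $j\le j_0=O(\log n)$ occur, and
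\[
D^j_{st}\le\Gamma_j\sigma_s\sigma_t,\qquad\text{where }\Gamma_j=162B^2/2^j .
\]
By Lemma~\ref{lem:add}, $D^j$ has a one-sided estimator with floor $\Gamma_j$. Apply Lemma~\ref{lem:inner} to $D^j$ and the lengths $x/2^j$, with $\eta=\eps/(1000j_0B^2)$. Call the results $g^j$, $y^j/2^j$ and $f^j$, and let $y=\sum_jy^j$. Multiply (b) by $2^j$, drop the positive parts, and use $\nu\le\sum_{s,t} f^j_{st}$ and $\sum_{s,t} D^j_{st}\le\Gamma_j$. This gives
\[
(g^j)^Tx+u^Ty^j+2^j\sum_{s,t}(D^j_{st}-f^j_{st})\le\sum_{s,t}D^j_{st}\,d^h_{x+y}(s,t)+3\eta\,2^j\Gamma_j .
\]
Let $f=\sum_jf^j$. For $\pi_s>0$, let $\zeta_s=\sum_t(\pi_s\pi_t-f_{st})/\pi_s$ be the unrouted fraction of the demand at $s$. Since $f$ is symmetric and $\tau_s+\tau_t\le2^j$ on the support of $D^j$, summing over $j$ yields
\begin{equation}\label{eq:sum}
\sum_j(g^j)^Tx+u^Ty+2\sum_s\pi_s\zeta_s\tau_s\le\sum_{s,t}\pi_s\pi_td^h_{x+y}(s,t)+\eps/2 .
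\end{equation}

The number $\zeta_s$ is the mean of $1-f_{ts}/(\pi_s\pi_t)\in[0,1]$ when $t$ is drawn from $\pi$. Sample $O(B^2\eps^{-2}\log n)$ nodes $t$ and compute their rows by Lemma~\ref{lem:inner}(c). By Hoeffding's inequality we obtain, for all $s$, numbers $\hat\zeta_s\le1$ with $\zeta_s\le\hat\zeta_s\le\zeta_s+\eps/(32B)$. Define
\[
g=\sum_jg^j+2\sum_s\pi_s\hat\zeta_s\mathbf 1_{T[s,o]} .
\]
By~\eqref{eq:side}, $g\le(j_0\kappa+4B)u$. Inequality~\eqref{eq:low} follows from~\eqref{eq:sum} and $\sum_s\pi_s\tau_s\le8B$. For~\eqref{eq:up}, bound the routed demand by Lemma~\ref{lem:inner}(a), and the unrouted demand by $d^+_\ell(s,t)\le\ell(T[s,o])+\ell(T[t,o])$.
\end{proof}

\section{Discussion and Future Challenges}
On sparse graphs, the relaxations of LambdaCC, modularity, cluster deletion and sparsest cut can be solved to any fixed accuracy without ever computing most of their variables. On dense graphs, the whole algorithm costs about as much as $n^{o(1)}$ sweeps of a projection method. These results are asymptotic. The factor $\Lambda^{O(1)}$ is large, and we have not implemented the algorithm.

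Several questions remain. We do not know whether $\Lambda^{O(1)}$ can be replaced by a polynomial in $\eps^{-1}\log n$, and we have no lower bound showing that the exponent $3/2$ is necessary. Lemma~\ref{lem:rel} needs the negative weights to have rank one apart from sparse reductions. Our results therefore do not cover correlation clustering with arbitrary negative weights, general metric nearness, or the relaxation of maximum cut. The proof of Theorem~\ref{thm:cc} relies on this structure only through the estimator and a simple preprocessing step, so estimators for other classes of weights would extend it.

\appendix
\section{Proof of Lemma~\ref{lem:outer}}\label{app}
The set $\{\ell\ge0:u^T\ell\le\Gamma\}$ is a simplex. Its vertices are $0$ and the vectors $(\Gamma/u_e)\mathbf 1_e$ for $e\in E^+$. Treat them as experts. In round $i$ the expert $\ell$ gains $(g^i-u)^T\ell$, which lies in $[-\Gamma,\kappa'\Gamma]$. For every sequence of gains, the average gain of exponential weights over $N$ rounds is within $O(\kappa'\Gamma\sqrt{N^{-1}\log n})$ of that of the best expert~\cite{AHK}. This is at most $\eps\Gamma/2$ for some $N=O(\kappa'^2\eps^{-2}\log n)$. By linearity, the same comparison holds with every point of the simplex.

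Let $x^i$ be the mixture played in round $i$, rounded up to a grid of spacing $n^{-O(1)}$ that is fine enough to raise $u^Tx^i$ by at most $\eps\Gamma/2$. Then $x^i$ is tame and $u^Tx^i\le2\Gamma$. Since $g^i\ge0$, the rounding lowers $(g^i-u)^Tx^i$ by at most $\eps\Gamma/2$. \qed

\end{document}
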